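# Simultaneous frequentist bounds on class probabilities with optimal width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nadaraya–Watson classifier of Murali, Rojas and Baumann (2026) comes with an error bound for one class probability at one query fixed in advance. Under the same Lipschitz assumption, we construct bounds that hold for all queries and classes at once, at every sample size. They are evaluated with a single nearest-neighbour search. We also determine the exact first-order width of the best possible simultaneous bounds, for any number of classes. Our bounds attain it without knowing the input density or the intrinsic dimension $s$. Where the class probabilities are positive and continuously differentiable, they gain a factor $4^{-1/(s+2)}$ over Bonferroni calibration. In dimension one, this is at least 37% below the classical sharp constant for Lipschitz confidence bands. For $s\le 28$, they are asymptotically narrower at such points than the single-query bound with its best kernel and bandwidth.

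## 1 INTRODUCTION

A classifier used in a safety-critical system should report how far its class probabilities may be from the truth. Murali et al. (2026) showed that this can be done cheaply. Suppose that each class probability $p_c$ is $L$-Lipschitz. Let $\hat p^{\rm NW}_c$ be the Nadaraya–Watson (NW) estimate with bandwidth $\lambda$ and total kernel weight $\kappa_n(y)$. For $\kappa_n(y)>1$, their Corollary 1 states that, with probability at least $1-\delta$,

$$
|p_c(y)-\hat p^{\rm NW}_c(y)|\le L\lambda+2\sigma\sqrt{\frac{\log\big(\delta^{-1}\sqrt{1+\kappa_n(y)}\big)}{\kappa_n(y)}}. \tag{1}
$$

Here $\sigma$ is the sub-Gaussian parameter of a label. We use $\sigma=1/2$, since the value $1/4$ quoted in their appendix is a bound on $\sigma^2$.

The guarantee (1) concerns one query and one class. A deployed classifier answers many queries with the same training set, and some of its intervals may then be wrong. Nor does (1) cover queries chosen after looking at earlier predictions.

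Simultaneous bounds remove these restrictions, and the question becomes how wide they must be. The sharpest bands we know for a Lipschitz class have the width given by Korostelev's minimax constant (Korostelev, 1993; Gaïffas, 2005). That constant is optimal for worst-case uniform estimation. We show that a band can be narrower at every smooth function and still keep its coverage over the whole Lipschitz class.

**Contributions.** We use the NW classifier as a pilot and certify its output with local tests. This gives:

- Finite-sample bounds that hold for all queries and classes together, for every input distribution, with $\mathcal O(\log n)$ query time in fixed dimension (Theorem 1 and Section 3.3).
- Their first-order width, with a matching lower bound for every valid method (Theorems 2 and 3). The factor $4^{-1/(s+2)}$ is attained at continuously differentiable functions. No method attains it at all Lipschitz functions.
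- An exact criterion for when treating each class against the rest is optimal (Proposition 1). It can fail with three or more classes.
- An explicit comparison with (1) (Corollary 1).

## 2 PROBLEM SETTING

Inputs lie in a Borel set $\mathcal Y\subseteq\mathbb R^d$ and labels in a finite set $\mathcal C$. We write $\mathbf p(y)=(p_c(y))_{c\in\mathcal C}$ for the conditional law of the label, $e_c$ for the one-hot vector of class $c$, and $B(y,r)$ for a closed Euclidean ball.

**Regularity and sampling.** Coverage needs only the following two assumptions, both taken from Murali et al. (2026).

**Assumption 1.** For a known $L>0$, we have $|p_c(y)-p_c(y')|\le L\|y-y'\|$ for all $c\in\mathcal C$ and $y,y'\in\mathcal Y$.

**Assumption 2.** The pairs $(y_i,c_i)$, $1\le i\le n$, are i.i.d., and $n\ge2$. The inputs have an unknown law $\mu$.

Classes separated by a margin $\gamma$ satisfy Assumption 1 with $L=1/\gamma$ when $\mathcal Y$ is the support of $\mu$.

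**Simultaneous bounds.** Fix a finite set $\mathcal B\subset\mathbb R^{\mathcal C}$ of non-constant vectors that contains every $\pm e_c$. Adding $e_c-e_{c'}$, for example, lets us certify that one class is more likely than another. Data-dependent functions $U_b$ are *honest* if, for every $\mathbf p$ satisfying Assumption 1,

$$
\mathbb P\big(\langle b,\mathbf p(y)\rangle\le U_b(y)\ \text{ for all } y\in\mathcal Y,\ b\in\mathcal B\big)\ge1-\delta. \tag{2}
$$

Put $\hat p_c=(U_{e_c}-U_{-e_c})/2$ and $\epsilon_c=(U_{e_c}+U_{-e_c})/2$. On the event in (2), we have $|p_c(y)-\hat p_c(y)|\le\epsilon_c(y)$ for all $y$ and $c$.

**Local structure of the inputs.** The next assumption is used only to study widths. The method does not know any of the objects in it.

**Assumption 3.** For some open $O\subseteq\mathbb R^d$, the set $\mathcal M=\mathcal Y\cap O$ is an embedded $C^1$ submanifold without boundary, of dimension $s\in\{1,\dots,d\}$. On $\mathcal M$, the law $\mu$ has a continuous positive density $f$ with respect to $s$-dimensional volume.

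The case $s=d$ is that of an ordinary density on an open set. Let $\mathcal T_y$ be the linear tangent space at $y$, and put

$$
r_n=(\log n/n)^{1/(s+2)},\qquad \theta=s/(s+2).
$$

Suppose that $\mathbf p$ is differentiable along $\mathcal M$ at $y$, with gradients $a_c\in\mathcal T_y$, and that every $p_c(y)>0$. Call $g:\mathcal T_y\to\mathbb R^{\mathcal C}$ *admissible* if $\sum_c g_c=0$, $\langle b,g(0)\rangle\ge1$, and each map $v\mapsto\langle a_c,v\rangle+g_c(v)$ is $L$-Lipschitz. Define

$$
J_b(y)=\inf_{g\text{ admissible}}\int_{\mathcal T_y}\sum_c\frac{g_c(v)^2}{p_c(y)}\,dv,
\qquad
W_b(y)=\Big(\frac{2\theta}{f(y)J_b(y)}\Big)^{1/(s+2)}. \tag{3}
$$

We call the integral the *energy* of $g$. Admissible functions have $2L$-Lipschitz coordinates, so $J_b(y)>0$. If $J_b(y)=\infty$, then $W_b(y)=0$. Section 4 gives closed forms. In asymptotic statements, only $n$ varies.

## 3 CLASSIFIER

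Section 3.1 defines the classifier, Section 3.2 states its guarantees, and Section 3.3 gives its cost. In the construction and in Appendices A–D, we rescale the inputs so that $L=1$. This leaves $W_b$ unchanged.

### 3.1 Certified Nadaraya–Watson classifier

A *$\rho$-net* is a maximal set of training inputs with pairwise distances greater than $\rho$. Its members are *nodes*. Each training input is assigned to a nearest node, which lies within distance $\rho$. All these choices follow fixed rules that ignore the labels.

**Coarse bounds.** Let $\ell_n=\log\big(6|\mathcal C|n(1+\lceil\log_2n\rceil)/\delta\big)$. For each $0\le j\le\lceil\log_2 n\rceil$, take a $2^{-j}$-net. For a node $z$, let $N_z$ count the inputs in $B(z,4\cdot2^{-j})$. To each input assigned to $z$, attach the interval centred at the frequency of class $c$ in this ball, with half-length

$$
5\cdot2^{-j}+\sqrt{\ell_n/(2N_z)}.
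$$

Let $\underline p_c(y_i)$ be the largest lower endpoint over $j$, and $\overline p_c(y_i)$ the smallest upper endpoint.

The next three steps are run for every triple $(m,w,b)$ in which $m$ is an integer with $3\le m\le3+\log n$, $w=e^{-j/m}$ for an integer $0\le j\le m\log n$, and $b\in\mathcal B$. Let $H=\mathcal O(\log^3n)$ be the number of triples, and write $\nu=e^{1/m}$.

**Pilot.** Take a $(w/m)$-net, and let $x_i$ be the node of $y_i$. At each node $z$, let $\tilde{\mathbf p}(z)$ be the NW estimate from the samples $i\le n/m$, with kernel $(1-\|v\|)_+$ and bandwidth $m^3w$. If all weights vanish, use the uniform vector. We shall try to certify the claim

$$
\langle b,\mathbf p(z)\rangle<\langle b,\tilde{\mathbf p}(z)\rangle+w. \tag{4}
$$

**Local statistics.** The *window* of $z$ consists of the nodes within distance $w\log m$ of $z$. Let $I_z$ be the set of indices $i>n/m$ whose node $x_i$ lies in the window. Solve the convex quadratic program

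$$
D_z^2=\min_g\sum_{i\in I_z}\sum_c\frac{g_c(x_i)^2}{\tilde p_c(z)}. \tag{5}
$$

The minimum is over functions $g$ on the window such that $\sum_cg_c=0$, $\langle b,g(z)\rangle\ge w$, and each $\tilde p_c+g_c$ is 1-Lipschitz. The feasible polyhedron is non-empty, because $\tilde{\mathbf p}+g$ can be a suitable constant vector. Hence the minimum is attained.

A node is *degenerate* if some $\tilde p_c(z)=0$ or if $D_z=0$. Such nodes are not tested. For the others, take a minimizer $g$ and set

$$
k_{i,c}=\frac{g_c(x_i)}{D_z\,\tilde p_c(z)},\qquad
S_z=\sum_{i\in I_z}\Big(\langle k_i,e_{c_i}-\tilde{\mathbf p}(x_i)\rangle+\frac wm\|k_i\|_1\Big)-D_z .
$$

The weights satisfy

$$
\sum_c\tilde p_c(z)k_{i,c}=0,\qquad \sum_{i\in I_z}\sum_c\tilde p_c(z)k_{i,c}^2=1. \tag{6}
$$

**Certification.** Colour the nodes greedily so that nodes of one colour are more than $2w\log m$ apart. By a volume argument, the number $\chi$ of colours is at most $(4m\log m+1)^d$. A *group* $\Gamma$ consists of the nodes of one colour that are assigned to the same member of a $(1/m)$-net. Let $n_\Gamma$ count all training inputs assigned to that member. For each non-empty group, put

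$$
\alpha=\frac{\delta\,n_\Gamma}{3H\chi n},\quad
t_0=2+\sqrt{\tfrac12\log|\Gamma|},\quad
t_1=\sqrt{t_0^2+2\log\tfrac1\alpha},\quad
t_2=\sqrt{2\log\tfrac{|\Gamma|}\alpha}.
$$

The group is *quiet* if $S_z<\nu^{-3}t_0-5$ at all its non-degenerate nodes. A non-degenerate node $z\in\Gamma$ is *certified* if the following three conditions hold.

- **(C1)** $2m\max(t_1,t_2)\max_{i\in I_z}\|k_i\|_\infty\le1$.
- **(C2)** For all $c$, $\ \nu^{-1}\tilde p_c(z)\le\underline p_c(z)-2w\log m$ and $\overline p_c(z)+2w\log m\le\nu\tilde p_c(z)$.
- **(C3)** Either $S_z\le-\nu t_2$, or $\Gamma$ is quiet and $S_z\le-\nu t_1$.

**Output.** For each training input, store the minimum $u_{i,b}$ of the coarse value $\sum_c\big(b_c^+\overline p_c(y_i)-b_c^-\underline p_c(y_i)\big)$ and the values

$$
\langle b,\tilde{\mathbf p}(x_i)\rangle+w+\|b\|_1w/m
$$

from all triples $(m,w,b)$ in which $x_i$ is certified. Given a query $y$, find a training input $y_i$ whose distance from $y$ is at most twice the smallest such distance. Return

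$$
U_b(y)=u_{i,b}+\|b\|_1\|y-y_i\|.
$$

### 3.2 Deriving bounds on the estimates

We first control the mean of $S_z$, then its fluctuations, and then combine the two. Proofs not given here are in the appendices.

#### 3.2.1 Bias

**Lemma 1.** Under Assumptions 1 and 2, fix a triple and condition on the inputs and the pilot labels. If (4) fails at a non-degenerate node $z$, then $\mathbb ES_z\ge0$.

The lemma needs no accuracy from the pilot. A poor pilot can cost width but cannot cost coverage.

#### 3.2.2 Sampling error

We need an upper bound on tail probabilities and a converse to it.

**Lemma 2.** Let $m\ge3$ and $\nu=e^{1/m}$. Let $X$ be a finite sum of independent centred variables, each with values in an interval of length $R$. Suppose that $\nu^{-1}\le\operatorname{Var}X\le\nu$. For $0\le t\le1/(mR)$ and either sign,

$$
\mathbb P(\pm X\ge\nu t)\le e^{-t^2/2}.
$$

If also $t\ge2$, then $\mathbb P(X\ge\nu^{-3}t-5)\ge e^{-t^2/2}$.

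Let $\mathcal E$ be the event that $\underline p_c(y_i)\le p_c(y_i)\le\overline p_c(y_i)$ for all $i$ and $c$.

**Lemma 3.** Under Assumptions 1 and 2, condition on the inputs and fix a triple and a group. The probability that $\mathcal E$ holds and a node of the group that violates (4) is certified is at most $2\alpha$.

Informally, a node that violates (4) breaks the quiet with probability at least $e^{-t_0^2/2}\approx|\Gamma|^{-1/4}$. A quiet group can therefore hide only about $|\Gamma|^{1/4}$ such nodes. Correcting for that many tests halves the Bonferroni threshold.

#### 3.2.3 Combined bounds

**Theorem 1.** Under Assumptions 1 and 2, the bounds $U_b$ are honest for every $n\ge2$ and every $\mu$, even conditionally on the inputs. Moreover, if $1/n\le L\lambda\le1$ and $B(y,\lambda)$ contains $N\ge1$ training inputs, then

$$
\epsilon_c(y)\le12L\lambda+\sqrt{\ell_n/(2N)}.
$$

*Proof.* Each input averaged in a coarse interval is within $5\cdot2^{-j}$ of the input to which the interval is attached. Hoeffding's inequality and a union bound therefore give $\mathbb P(\mathcal E)\ge1-\delta/3$. For each triple, $\sum_\Gamma n_\Gamma\le\chi n$. Hence the errors in Lemma 3 add up to at most $2\delta/3$ over all groups and triples. Outside these failure events, Assumption 1 makes every $u_{i,b}$ and every $U_b(y)$ a correct upper bound.

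For the last claim, choose $j$ with $\lambda\le2^{-j}<2\lambda$. The input returned by the search is within $2\lambda$ of $y$. The ball of radius $4\cdot2^{-j}$ about its node thus contains $B(y,\lambda)$. So $\epsilon_c(y)\le2\lambda+5\cdot2^{-j}+\sqrt{\ell_n/(2N)}$. ∎

**Theorem 2.** Let Assumptions 1–3 hold. Let $y\in\mathcal M$ be a point at which $\mathbf p$ is differentiable along $\mathcal M$ and every $p_c(y)>0$. Then, for all $b\in\mathcal B$:

**(a)** $\ U_b(y)\le\langle b,\mathbf p(y)\rangle+\big(W_b(y)+o_{\mathbb P}(1)\big)r_n$.

**(b)** If $\mathbf p$ is $C^1$ on a neighbourhood of $y$ in $\mathcal M$, then

$$
U_b(y)\le\langle b,\mathbf p(y)\rangle+\big(4^{-1/(s+2)}\,W_b(y)+o_{\mathbb P}(1)\big)r_n .
$$

By Rademacher's theorem, the differentiability needed in (a) holds almost everywhere on $\mathcal M$.

#### 3.2.4 Optimality

Neither constant in Theorem 2 can be lowered. The competing bounds in the next theorem may be designed with knowledge of $\mu$ and $\mathbf p$.

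**Theorem 3.** Let Assumptions 2 and 3 hold. Suppose that the $p_c$ are $L_0$-Lipschitz on $\mathcal Y$ for some $L_0<L$, and are positive and $C^1$ on $\mathcal M$. Let $U'_b$ be any sequence of jointly measurable bounds that are honest when the inputs have law $\mu$. For $\tau>0$, define

$$
\mathcal N_n=\big\{y\in\mathcal M:\ U'_b(y)<\langle b,\mathbf p(y)\rangle+\tau W_b(y)r_n\ \text{ for some }b\in\mathcal B\big\}.
$$

Then the following hold for every $\eta>0$.

**(a)** If $\tau<4^{-1/(s+2)}$, then $\limsup_n\mathbb P_{\mathbf p}\big(\mu(\mathcal N_n)\ge\eta\big)\le\delta$.

**(b)** If $\tau<1$, there is a fixed $\mathbf q$ satisfying Assumption 1 such that $\mu(\mathbf q\ne\mathbf p)\le\eta$ and $\liminf_n\mathbb P_{\mathbf q}\big(\mu(\mathcal N_n)\ge\eta\big)\le\delta$.

Part (a) says that no honest method beats Theorem 2(b) on a non-negligible share of the queries, except with probability $\delta$. The exception is unavoidable, since an honest method may output anything with that probability.

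In part (b), $\mathbf q$ and $\mathbf p$ have the same gradients, and hence the same $W_b$, almost everywhere on $\mathcal M\cap\{\mathbf q=\mathbf p\}$. The constant of Theorem 2(a) is therefore the best that can be guaranteed for all Lipschitz functions.

### 3.3 Computational efficiency

For fixed $d$, a 2-approximate nearest neighbour can be found in $\mathcal O(\log n)$ time after $\mathcal O(n\log n)$ preprocessing (Arya et al., 1998). A query then reads $|\mathcal B|$ stored numbers. This matches the query time of the dyadic classifier of Murali et al. (2026), which returns no bounds.

In training, each input or node interacts with $m^{\mathcal O(d)}$ nodes per triple, and these can be found by grid lookup. Training thus takes $n(\log n)^{\mathcal O(d)}$ operations, together with $\mathcal O(n\log^3n)$ quadratic programs of size $(\log n)^{\mathcal O(d)}$.

## 4 COMPARISONS

Let $v_s$ be the volume of the unit ball in $\mathbb R^s$. At a point $y$ as in Theorem 2, define

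$$
\overline W_c(y)=\left[\frac{s(s+1)L^s\,p_c(y)(1-p_c(y))}{v_sf(y)}\Big(1-\frac{\|a_c\|^2}{L^2}\Big)^{(s+1)/2}\right]^{1/(s+2)}.
$$

**Proposition 1.** We have $W_{e_c}(y)=W_{-e_c}(y)\le\overline W_c(y)$. When $\|a_c\|<L$, equality holds if and only if

$$
\|a_{c'}+\pi_{c'}a_c\|\le(1-\pi_{c'})L\quad\text{for all }c'\ne c,\qquad\text{where }\pi_{c'}=\frac{p_{c'}(y)}{1-p_c(y)}. \tag{7}
$$

**One class against the rest.** Condition (7) always holds for two classes, and it holds whenever all gradients vanish. It fails, for example, when $\mathbf p(y)=(0.5,0.45,0.05)$, $c=1$, $a_1=0$, $a_2=-a_3$ and $\|a_2\|=L/2$.

Honest bounds on $p_c$ that use only the inputs and the indicators $\mathbb 1\{c_i=c\}$ are also honest in the two-class problem. By Theorem 3, they cannot beat $4^{-1/(s+2)}\overline W_c$. They are therefore strictly suboptimal on any open region where (7) fails.

**The classical constant.** For Gaussian regression on an interval with noise variance $\sigma^2$, the Lipschitz band of Gaïffas (2005) has half-width asymptotic to $(\sigma^2L/f(y))^{1/3}r_n$. This is $\overline W_c\,r_n$ with $s=1$, $a_c=0$ and $\sigma^2=p_c(1-p_c)$. Theorem 2(b) reduces it by the factor $4^{-1/3}(1-a_c^2/L^2)^{1/3}$, or by more when (7) fails.

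**The single-query bound.** Let $\epsilon^{\rm NW}(y)$ be the infimum of the bound of Murali et al. (2026) over all bandwidths and all kernels allowed in their Corollary 1.

**Corollary 1.** Under the conditions of Theorem 2(b),

$$
\frac{\epsilon_c(y)}{\epsilon^{\rm NW}(y)}\le\Big(\frac{s+1}{4(1+2/s)^{s+1}}\Big)^{1/(s+2)}+o_{\mathbb P}(1).
$$

The constant on the right is below $1$ for $s\le28$ and below $1.013$ for every $s$.

**Table 1:** Limiting width ratios, rounded up.

| Intrinsic dimension $s$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Theorem 2(b) relative to Theorem 2(a) | 0.630 | 0.708 | 0.821 | 0.891 |
| Upper bound in Corollary 1 | 0.382 | 0.554 | 0.795 | 0.921 |

## 5 RELATED WORK

**Bounds at a single query.** The model and the NW classifier are those of Murali et al. (2026). At one fixed query, the factor $\log\kappa_n$ in (1) can be removed by Hoeffding's inequality. Armstrong and Kolesár (2018) treat optimal pointwise intervals, and Ishihara et al. (2025) treat binary outcomes. Armstrong and Kolesár find that tailoring a pointwise Lipschitz interval to a constant function gains less than 5%. The gain for simultaneous bounds is much larger in low dimensions.

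**Simultaneous bounds and sharp constants.** Jiang (2019) and Balsubramani et al. (2019) give finite-sample uniform bounds for nearest-neighbour averages, without sharp constants. Exact minimax constants for uniform estimation are due to Korostelev (1993), Donoho (1994), Bertin (2004) and Gaïffas (2005). The last of these is the closest earlier band. Genovese and Wasserman (2008) discuss why honest bands cannot improve their rate at smooth functions. Dümbgen (2003) obtains sharp constants under shape constraints, with lower bounds on the largest excess over an interval. Theorem 3 bounds the excess at all but a negligible share of the queries.

**Ideas used in the proofs.** Problem (3) is a vector-valued form of the optimal recovery problem in Donoho (1994). Choosing weights from a closest pair of hypotheses, as in (5), follows Dümbgen (2003) and Goldenshluger et al. (2015). Relaxing Bonferroni by using large p-values to count true hypotheses goes back to Schweder and Spjøtvoll (1982); see Finner and Gontscharuk (2009). Our certification rule applies this idea far into the tail. Theorem 3(a) uses the sparse-mixture method of Ingster (1997) and Donoho and Jin (2004).

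## 6 CONCLUSIONS

A Lipschitz assumption is enough for finite-sample bounds on all class probabilities at all queries, with logarithmic query time in fixed dimension. The best possible first-order width is given by (3), with the extra factor $4^{-1/(s+2)}$ at continuously differentiable functions. One procedure attains both constants.

**Future work.** Our optimality results are asymptotic and require positive class probabilities at the query. At moderate sample sizes, the bounds may be wider than (1), and we have not tested them on data. Our bound on the training cost also grows exponentially with $d$. Reducing the lower-order terms and treating vanishing class probabilities are natural next steps.

---

# Appendix

## A BOUNDS ON THE BIAS

### A.1 Proof of Lemma 1

If (4) fails, then $h=\mathbf p-\tilde{\mathbf p}$ is feasible in (5). First-order optimality of $g$ gives

$$
\sum_{i\in I_z}\sum_c\frac{g_c(x_i)\big(h_c(x_i)-g_c(x_i)\big)}{\tilde p_c(z)}\ge0.
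$$

Dividing by $D_z$, we get $\sum_i\langle k_i,\mathbf p(x_i)-\tilde{\mathbf p}(x_i)\rangle\ge D_z$. Now $\mathbb Ee_{c_i}=\mathbf p(y_i)$ and $\|\mathbf p(y_i)-\mathbf p(x_i)\|_\infty\le w/m$. Hence $\mathbb ES_z\ge0$. ∎

## B BOUNDS ON THE SAMPLING ERROR

We use the following fact twice. If the density ratio of two laws lies in $[\nu^{-1},\nu]$, then the variances of any variable under them differ by at most a factor $\nu$. This follows from $\operatorname{Var}X=\min_a\mathbb E(X-a)^2$.

### B.1 Proof of Lemma 2

Let $\Psi(u)=\log\mathbb Ee^{uX}$. For $|u|\le t$, exponential tilting keeps the summands independent. It changes the law of each by a density in $[\nu^{-1},\nu]$. Hence $\nu^{-2}\le\Psi''(u)\le\nu^2$. Chernoff's bound with $u=\pm t/\nu$ gives the first claim.

For the second claim, put $u=(t-2)/\nu$. Under the tilted law, $X$ has mean $\Psi'(u)\ge\nu^{-3}(t-2)$ and variance at most $\nu^2$. The event $F=\{|X-\Psi'(u)|\le2\nu\}$ therefore has tilted probability at least $3/4$. Also,

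$$
u\Psi'(u)-\Psi(u)=\int_0^uv\Psi''(v)\,dv\le(t-2)^2/2.
$$

Undoing the tilt gives

$$
\mathbb P(F)\ge\tfrac34e^{-(t-2)^2/2-2(t-2)}=\tfrac34e^{2-t^2/2}\ge e^{-t^2/2}.
$$

On $F$ we have $X\ge\nu^{-3}t-5$, because $2\nu^{-3}+2\nu\le2+2e^{1/3}<5$. ∎

### B.2 Proof of Lemma 3

Condition also on the pilot labels. Call a non-degenerate node $z\in\Gamma$ *null* if it violates (4), satisfies (C1), and has

$$
\nu^{-1}\le p_c(y_i)/\tilde p_c(z)\le\nu\qquad\text{for all }i\in I_z,\ c\in\mathcal C. \tag{8}
$$

The set of null nodes is fixed by the conditioning. For $i\in I_z$, we have $\|y_i-z\|\le w\log m+w/m\le2w\log m$. Thus $\mathcal E$ and (C2) imply (8). It suffices to bound the probability that some null node satisfies (C3).

The windows of the nodes in $\Gamma$ are disjoint, so their statistics are independent. At a null node, (6) and (8) give $\nu^{-1}\le\operatorname{Var}S_z\le\nu$. By (C1), Lemma 2 applies to $S_z-\mathbb ES_z$ at $t_0$, $t_1$ and $t_2$. By Lemma 1, $\mathbb ES_z\ge0$. With $\pi=e^{-t_0^2/2}$, we obtain

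$$
\mathbb P(S_z\le-\nu t_2)\le\frac\alpha{|\Gamma|},\qquad
\mathbb P(S_z\le-\nu t_1)\le\alpha\pi,\qquad
\mathbb P(S_z\ge\nu^{-3}t_0-5)\ge\pi .
$$

The first alternative in (C3) contributes at most $\alpha$. For the second, list the null nodes as $z_1,z_2,\dots$. If it holds at $z_j$, then $S_{z_j}\le-\nu t_1$ and $S_{z_l}<\nu^{-3}t_0-5$ for all $l<j$. By independence, the total probability is at most $\sum_{j\ge1}\alpha\pi(1-\pi)^{j-1}=\alpha$. ∎

## C WIDTH OF THE BOUNDS

### C.1 The inputs at scale $r_n$

**Lemma 4.** Let Assumptions 2 and 3 hold, let $A\subset\mathcal M$ be compact, and let $R<\infty$. Let $I\subseteq\{1,\dots,n\}$ be deterministic, with $|I|/n$ bounded away from zero. Then, in probability,

$$
\sup_{z\in A}\ \sup_\phi\Big|\frac1{|I|r_n^s}\sum_{i\in I}\phi\Big(\frac{y_i-z}{r_n}\Big)-f(z)\int_{\mathcal T_z}\phi\Big|\to0,
$$

where $\phi$ ranges over the $R$-Lipschitz functions on $\mathbb R^d$ that vanish outside $B(0,R)$.

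*Proof.* Within distance $Rr_n$ of $z$, the manifold is a graph over $\mathcal T_z$ whose derivative is $o(1)$, uniformly in $z\in A$. A change of variables and the continuity of $f$ give uniform convergence of the expectations.

The summands are bounded and have variance $\mathcal O(r_n^s)$. For fixed $(z,\phi)$, Bernstein's inequality bounds the probability of a deviation $\xi$ by $2\exp(-c_\xi nr_n^s)$. Here $nr_n^s$ grows polynomially in $n$.

Take a union bound over an $n^{-2}$-net of $A$ and a finite sup-norm $\xi$-net of the functions. Include one compactly supported Lipschitz function that dominates the indicator of $B(0,R)$. Moving $z$ to its net changes the normalized sum by $\mathcal O(n^{-2}r_n^{-s-1})=o(1)$. Moving $\phi$ to its net then changes it by $\mathcal O(\xi)$. Let $\xi\to0$. ∎

### C.2 Proof of Theorem 2

Put $\tau=1$ in case (a) and $\tau=4^{-1/(s+2)}$ in case (b). Fix $\omega>\tau W_b(y)$, so that

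$$
f(y)\,\omega^{s+2}J_b(y)>2\theta\tau^{s+2}. \tag{9}
$$

For each $m$ and all large $n$, choose the grid value $w\in[\omega r_n,\nu\omega r_n)$. Let $y_*$ be the input returned for the query $y$. Let $z_*$ be its node and $\Gamma$ the group of $z_*$. Put $\Gamma'=\{z_*\}$ in case (a) and $\Gamma'=\Gamma$ in case (b). Constants $C$ below depend on neither $m$ nor $n$.

**Step 1: good events.** For each sufficiently large fixed $m$, the following hold with probability tending to one.

- **(E1)** $\|y_*-y\|\le r_n/m$.
- **(E2)** $|\Gamma|\le n^\theta$ and $\alpha\ge n^{-1/m}$.
- **(E3)** For all $z\in\Gamma'$, we have $|I_z|\le Cnr_n^s\log^sm$. At these nodes, the error in Lemma 4 with $R=m$ and $I=\{i>n/m\}$ is at most $1/m$.
- **(E4)** $\|\tilde{\mathbf p}(x)-\mathbf p(x)\|_\infty\le Cr_n/m$ for every $x$ in the window of any $z\in\Gamma'$.

The nearest input is at distance $\mathcal O_{\mathbb P}(n^{-1/s})=o_{\mathbb P}(r_n)$ from $y$. This gives (E1). All nodes in question then lie in $\mathcal M\cap B(y,3/m)$, which is compact for large $m$. Lemma 4 now gives (E3).

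The nodes are $(w/m)$-separated, so $|\Gamma|=\mathcal O(r_n^{-s})=o(n^\theta)$ for fixed $m$. Every input within $1/(2m)$ of a member of the $(1/m)$-net is assigned to that member. By the law of large numbers on a finite cover by small balls, $n_\Gamma/n$ is bounded away from zero for fixed $m$. Since $\chi$ is bounded and $H=\mathcal O(\log^3n)$, we get (E2).

For (E4), let $\kappa$ be the total pilot weight at $x$. Lemma 4 gives, uniformly over the nodes in question,

$$
\kappa\ge C^{-1}(n/m)(m^3r_n)^s\ge C^{-1}m^2nr_n^s.
$$

Because the kernel is symmetric, Lemma 4 also shows that the kernel-weighted mean of $y_i-x$ is $o_{\mathbb P}(r_n)$. For inputs with positive weight, we have uniformly

$$
p_c(y_i)-p_c(x)=\langle a,y_i-x\rangle+o(r_n).
$$

In case (a), $a$ is the gradient of $p_c$ at $y$, and all points involved are within $\mathcal O(r_n)$ of $y$. In case (b), $a$ is the gradient at $x$. The conditional bias of the pilot is therefore $o_{\mathbb P}(r_n)$. By Hoeffding's inequality, its noise exceeds $\sqrt{\log n/\kappa}\le Cr_n/m$ with probability at most $2n^{-2}$ per node and class. A union bound proves (E4).

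By a diagonal argument, there is a deterministic sequence $m=m_n\to\infty$, with $m_n\le\log n$, along which (E1)–(E4) hold with probability tending to one. The procedure includes these triples. From now on we work with this sequence and on these events. The events depend only on the inputs and the pilot labels.

**Step 2: the value of the program.** We claim that, along any sequence of outcomes in these events,

$$
\liminf_n\ \min_{z\in\Gamma'}\frac{D_z^2}{\log n}\ge f(y)\,\omega^{s+2}J_b(y). \tag{10}
$$

Take a subsequence and nodes $z_n\in\Gamma'$ with $D_{z_n}^2/\log n\to E<\infty$. We have $z_n\to y$ and $\tilde{\mathbf p}(z_n)\to\mathbf p(y)$. By (E3), the measures

$$
\mu_n=\frac1{nr_n^s}\sum_{i>n/m}\delta_{(y_i-z_n)/r_n}
$$

converge vaguely to $f(y)$ times Lebesgue measure on $\mathcal T_y$.

Let $\mathbf q_n=\tilde{\mathbf p}+g$ on the window, where $g$ solves (5). By McShane's theorem, extend each coordinate of $\mathbf q_n$ and of $\mathbf p$ to a 1-Lipschitz function on $\mathbb R^d$. Define

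$$
G_n(v)=(\mathbf q_n-\mathbf p)(z_n+r_nv)/r_n,
$$

whose coordinates are 2-Lipschitz. Fix $R$. Since $w\log m/r_n\to\infty$, every input in $B(z_n,Rr_n)$ eventually has its node in the window. For these inputs, (E4) gives $g(x_i)/r_n=G_n((y_i-z_n)/r_n)+\mathcal O(1/m)$. As $nr_n^{s+2}=\log n$, it follows that

$$
\frac{D_{z_n}^2}{\log n}\ge\int_{B(0,R)}\sum_c\frac{(G_{n,c}+\mathcal O(1/m))^2}{\tilde p_c(z_n)}\,d\mu_n .
$$

Taking $R=1$ shows that $G_n(0)$ is bounded. By Arzelà–Ascoli, a further subsequence converges locally uniformly to some $G$. Letting $n\to\infty$ and then $R\to\infty$ gives

$$
E\ge f(y)\int_{\mathcal T_y}\sum_c G_c^2/p_c(y).
$$

It remains to check the constraints on $G$. By the vague convergence and $w/m=o(r_n)$, each $v\in\mathcal T_y$ is a limit of points $(x'_n-z_n)/r_n$ with $x'_n$ in the window. At window nodes, both $\mathbf q_n$ and $\mathbf p$ sum to one. Hence $\sum_cG_c(v)=0$.

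Moreover, $(p_c(x'_n)-p_c(z_n))/r_n\to\langle a_c,v\rangle$. In case (a), this uses differentiability at $y$ and $z_n-y=o(r_n)$. In case (b), it uses continuous differentiability. Therefore

$$
\langle a_c,v\rangle+G_c(v)=\lim_n\big(q_{n,c}(x'_n)-p_c(z_n)\big)/r_n,
$$

and the left side is 1-Lipschitz on $\mathcal T_y$. Finally, $\langle b,G(0)\rangle\ge\omega$ by (E4). So $G(\omega\,\cdot)/\omega$ is admissible, and $G$ has energy at least $\omega^{s+2}J_b(y)$. This proves (10).

By (9) and (10), there is $\xi>0$ such that, for all large $n$,

$$
\min_{z\in\Gamma'}D_z\ge(1+\xi)\sqrt{2\theta\tau^{s+2}\log n}. \tag{11}
$$

In particular, no node of $\Gamma'$ is degenerate.

**Step 3: conditions (C1) and (C2).** By (E2),

$$
t_0\le2+\sqrt{\tfrac\theta2\log n},\qquad t_1=t_0+o(\sqrt{\log n}),\qquad t_2\le2t_0+o(\sqrt{\log n}). \tag{12}
$$

Let $z\in\Gamma'$. By (E4), each $g_c$ varies by at most $Cr_n\log m$ over the window. By (5), $\min_{i\in I_z}|g_c(x_i)|\le D_z/\sqrt{|I_z|}$. By (E3), $|I_z|\ge nr_n^s/C$. Together with (11), these facts give

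$$
\max_{i\in I_z}\|k_i\|_\infty\le Cr_n\log m/\sqrt{\log n}.
$$

Since $mr_n\log m\to0$, condition (C1) holds on $\Gamma'$ for large $n$. So does (8), because its ratios are $1+\mathcal O(r_n\log m)$.

For (C2) at $z_*$, consider the coarse interval with $r_n\le2^{-j}<2r_n$. Its ball contains $B(z_*,r_n)$, and hence at least $nr_n^s/C$ inputs. Its half-length is thus $\mathcal O(r_n)$. By Chebyshev's inequality given the inputs, its centre is $p_c(z_*)+\mathcal O_{\mathbb P}(r_n)$. Since $r_n\log m=o(1/m)$, condition (C2) holds at $z_*$ with probability tending to one.

**Step 4: condition (C3).** Condition on the inputs and the pilot labels. By (6) and Cauchy–Schwarz, $\sum_i\|k_i\|_1\le C\sqrt{|I_z|}$. Hence (E3) and (E4) give, uniformly on $\Gamma'$,

$$
|\mathbb ES_z+D_z|\le\frac{Cr_n}m\sqrt{|I_z|}\le\frac{C\log^{s/2}m}{m}\sqrt{\log n}=o(\sqrt{\log n}).
$$

The variance of $S_{z_*}$ is at most $\nu$, so $S_{z_*}=-D_{z_*}+o_{\mathbb P}(\sqrt{\log n})$. In case (a), (11) and (12) now give $S_{z_*}\le-\nu t_2$ with probability tending to one.

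In case (b), they give $S_{z_*}\le-\nu t_1$ with probability tending to one. It remains to show that $\Gamma$ is quiet. By Lemma 2, $\max_{z\in\Gamma}(S_z-\mathbb ES_z)<\nu t_2$ except with probability at most $\alpha$, and $\alpha\le1/H\to0$. On that event, for large $n$,

$$
\max_{z\in\Gamma}S_z\le2t_0-(1+\xi)\sqrt{\tfrac\theta2\log n}+o(\sqrt{\log n})<\nu^{-3}t_0-5 .
$$

In both cases, $z_*$ is certified with probability tending to one. Then (E1) and (E4) give $U_b(y)\le\langle b,\mathbf p(y)\rangle+(\omega+o(1))r_n$. Since $\omega>\tau W_b(y)$ was arbitrary, the theorem follows. ∎

## D LOWER BOUNDS

### D.1 Local perturbations

**Lemma 5.** In the setting of Theorem 3, let $A\subset\mathcal M$ be compact and $\beta>\theta\tau^{s+2}$. There are $R<\infty$ and $L_1<1$ with the following property. For large $n$, there are functions $\phi_\zeta:\mathcal Y\to\mathbb R^{\mathcal C}$, measurable in $\zeta=(z,b)\in A\times\mathcal B$, supported in $B(z,Rr_n)$ and uniformly $\mathcal O(r_n)$, such that:

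1. $\langle b,\phi_\zeta(z)\rangle\ge\tau W_b(z)r_n$.
2. If the balls $B(z_j,Rr_n)$ are disjoint, then $\mathbf p+\sum_j\phi_{\zeta_j}$ is a probability vector with $L_1$-Lipschitz coordinates.
3. With probability tending to one, $\sup_\zeta\sum_{i}\sum_c\phi_{\zeta,c}(y_i)^2/p_c(y_i)\le2\beta\log n$.

*Proof.* Since $\|a_c\|\le L_0<1$, a sufficiently broad tent is admissible. So $J_b$ is finite on $\mathcal M$.

If $g$ is admissible and $0<\xi<1$, then $v\mapsto\langle a_c,v\rangle+g_c((1-\xi)v)$ has Lipschitz constant at most $1-\xi(1-L_0)$. This dilation multiplies the energy by $(1-\xi)^{-s}$. The dilated function remains admissible when each gradient moves by at most $\xi(1-L_0)$. Identifying nearby tangent spaces through a continuous orthonormal frame, we conclude that $J_b$ and $W_b$ are continuous on $\mathcal M$.

Fix $y\in A$ and $b\in\mathcal B$. Take a near-minimizer in (3), and dilate it slightly to get $\hat g$. This function is Lipschitz and square integrable, hence bounded. Let $\psi$ be a smooth, compactly supported cutoff with $0\le\psi\le1$ and $\psi(0)=1$. Almost everywhere,

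$$
a_c+\nabla(\psi\hat g_c)=(1-\psi)a_c+\psi(a_c+\nabla\hat g_c)+\hat g_c\nabla\psi .
$$

If $\nabla\psi$ is small enough, the norm of this vector is at most a constant smaller than 1. Next, the scaling $g\mapsto\omega g(\cdot/\omega)$ preserves these Lipschitz constants and multiplies the energy by $\omega^{s+2}$. Take $\omega$ slightly above $\tau W_b(y)$. We obtain a compactly supported $g$ with $\sum_cg_c=0$ and

$$
\langle b,g(0)\rangle>\tau W_b(y),\qquad f(y)\int_{\mathcal T_y}\sum_c\frac{g_c^2}{p_c(y)}<2\beta,\qquad \operatorname{Lip}\big(\langle a_c,\cdot\rangle+g_c\big)<1 .
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal T_y$, and let $V$ be a small neighbourhood of $y$ in $\mathcal M$. For $z$ in a smaller neighbourhood with compact closure in $V$, set

$$
\phi_{(z,b)}(x)=r_n\,g\big(\Pi(x-z)/r_n\big)\quad\text{for }x\in V,
$$

and set it to zero elsewhere. On $V$ we have $\|\Pi(x-x')\|\ge\|x-x'\|/2$. Hence, for some $R_0$, the coordinates of $\phi_{(z,b)}$ are bounded by $R_0r_n$ and supported in $B(z,R_0r_n)$.

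Property 1 follows from the continuity of $W_b$. Property 3 follows from Lemma 4 and the continuity of $f$, $\mathbf p$ and $\mathcal T_z$. As $x,x'\to y$ in $\mathcal M$,

$$
p_c(x)-p_c(x')=\langle a_c,\Pi(x-x')\rangle+o(\|x-x'\|).
$$

So, for small $V$, the coordinates of $\mathbf p+\phi_{(z,b)}$ are $L_1$-Lipschitz on $V$ for some $L_1\in(L_0,1)$. Cover $A$ by finitely many of the smaller neighbourhoods. For each $z$, use the first one containing it, and take the largest values of $R_0$ and $L_1$.

For property 2, put $R=R_0+2R_0/(L_1-L_0)$. Pairs at distance at least $2R_0r_n/(L_1-L_0)$ satisfy the Lipschitz inequality because $\mathbf p$ is $L_0$-Lipschitz. A closer pair either avoids all supports or lies in a single ball $B(z_j,Rr_n)$, where the local bound applies. Finally, $\mathbf p$ is bounded away from zero near $A$, so the perturbed coordinates are non-negative for large $n$. They sum to one. ∎

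### D.2 Proof of Theorem 3

Choose exponents

$$
\theta\tau^{s+2}<\beta<\beta'<\theta'<\theta,
$$

with $\theta'=\theta/4$ in case (a). Choose a compact $A\subset\mathcal M$ with $\mu(\mathcal M\setminus A)\le\eta/4$, and apply Lemma 5.

**Step 1: a prior.** Tile $\mathbb R^d$ by cubes of side $8dRr_n/\eta$. By averaging over translations, we may assume that the points within $Rr_n$ of the cube boundaries have $\mu$-mass at most $\eta/4$. Let $A_j$ be the part of $A$ in cube $j$ that remains after removing these points. Let $\bar\mu$ be the product of $\mu$ and counting measure on $\mathcal B$, and put

$$
\pi_j=n^{\theta'}\bar\mu(A_j\times\mathcal B)\le Cn^{\theta'}r_n^s=o(1).
$$

Independently for each cube, with probability $\pi_j$, add to $\mathbf p$ one perturbation $\phi_\zeta$. Draw $\zeta$ from $\bar\mu$ restricted to $A_j\times\mathcal B$ and normalized. Every resulting function satisfies Assumption 1.

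Let $\bar{\mathbb P}$ be the joint law of this function and the data. By honesty, the bounds $U'_b$ fail with $\bar{\mathbb P}$-probability at most $\delta$.

**Step 2: likelihood ratios.** Condition on inputs that satisfy property 3 of Lemma 5. Put

$$
\Lambda_\zeta=\prod_i(1+X_i),\quad X_i=\frac{\phi_{\zeta,c_i}(y_i)}{p_{c_i}(y_i)},\qquad
\Lambda_j=n^{\theta'}\int_{A_j\times\mathcal B}\Lambda_\zeta\,d\bar\mu(\zeta).
$$

The density of the labels under $\bar{\mathbb P}$ with respect to $\mathbb P_{\mathbf p}$ is $\prod_j(1-\pi_j+\Lambda_j)$. Different factors use disjoint sets of labels.

Under $\mathbb P_{\mathbf p}$, the $X_i$ are independent, centred and $\mathcal O(r_n)$, with $\sum_i\mathbb EX_i^2\le2\beta\log n$. Therefore

$$
\mathbb E\Lambda_\zeta^2\le n^{2\beta},\qquad
\mathbb E\log\Lambda_\zeta\ge-(\beta+o(1))\log n,\qquad
\operatorname{Var}\log\Lambda_\zeta=\mathcal O(\log n).
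$$

Call $\zeta\in A_j\times\mathcal B$ *bad* if $\Lambda_\zeta<n^{-\beta'}$ or $\Lambda_j>1$. We have $\mathbb E\Lambda_j=\pi_j$. By Chebyshev's and Markov's inequalities, $\zeta$ is bad with $\mathbb P_{\mathbf p}$-probability $o(1)$, uniformly in $\zeta$. The same holds under $\bar{\mathbb P}$, because the two laws of the labels in cube $j$ differ by at most $\pi_j$ in total variation. By Fubini's theorem, the bad set has $\bar\mu$-mass at most $\eta/4$ with $\bar{\mathbb P}$-probability tending to one.

**Step 3: narrow bounds must fail.** Call $\zeta=(z,b)$ *excluded* if $U'_b(z)<\langle b,\mathbf p(z)\rangle+\tau W_b(z)r_n$. If an excluded perturbation is present, the bounds fail, by property 1 of Lemma 5.

Let $E_j$ be the set of excluded $\zeta\in A_j\times\mathcal B$ that are not bad. If $\mu(\mathcal N_n)\ge\eta$ and the bad set has mass at most $\eta/4$, then $\sum_j\bar\mu(E_j)\ge\eta/4$.

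Given the data, the choices made in the different cubes are independent. Cube $j$ contains a perturbation from $E_j$ with posterior probability

$$
\frac{n^{\theta'}\int_{E_j}\Lambda_\zeta\,d\bar\mu}{1-\pi_j+\Lambda_j}\ge\tfrac12n^{\theta'-\beta'}\bar\mu(E_j).
$$

For the data just described, the posterior probability of coverage is thus at most $\exp(-\eta n^{\theta'-\beta'}/8)\to0$. Integrating over the inputs and using honesty, we conclude that

$$
\bar{\mathbb P}\big(\mu(\mathcal N_n)\ge\eta\big)\le\delta+o(1). \tag{13}
$$

**Step 4: part (a).** By Jensen's inequality, $\mathbb E\Lambda_j^2\le\pi_j^2n^{2\beta}$. Given inputs as in Step 2, the second moment of the mixture density under $\mathbb P_{\mathbf p}$ is therefore

$$
\prod_j(1+\operatorname{Var}\Lambda_j)\le\exp\Big(n^{2\beta}\sum_j\pi_j^2\Big)\le\exp\big(Cn^{2\beta+2\theta'}r_n^s\big).
$$

This tends to 1, since $2\beta+2\theta'<\theta$ and $r_n^s=n^{-\theta}\log^\theta n$. The total variation distance between the laws of the data under $\bar{\mathbb P}$ and $\mathbb P_{\mathbf p}$ thus tends to zero. Now (13) gives (a).

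**Step 5: part (b).** Let $F$ be the finite union of the closed balls that carry the perturbations. Under the prior, $\mathbb E\mu(F)\le Cn^{\theta'}r_n^s\to0$. By (13), for each $\xi>0$ and all large $n$, some realization $\mathbf q$ satisfies

$$
\mu(F)<\xi,\qquad\sup_y\|\mathbf q(y)-\mathbf p(y)\|_1<\xi,\qquad\mathbb P_{\mathbf q}\big(\mu(\mathcal N_n)\ge\eta\big)\le\delta+\xi. \tag{14}
$$

We iterate this statement, starting from $\mathbf q_0=\mathbf p$, $F_0=\emptyset$ and $n_0=1$. Suppose that $\mathbf q_k$ has Lipschitz constant below 1 and equals $\mathbf p$ outside a closed set $F_k$ with $\mu(F_k)<\eta/2$. Apply (14) to $\mathbf q_k$ on the manifold $\mathcal M\setminus F_k$, with $\eta/2$ in place of $\eta$. For small $\xi$, this yields $n_{k+1}>n_k$, together with $\mathbf q_{k+1}$ and $F_{k+1}\supseteq F_k$ having the same properties, such that

$$
\sup_y\|\mathbf q_{k+1}(y)-\mathbf q_k(y)\|_1\le\frac{2^{-k}}{n_k},\qquad
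\mathbb P_{\mathbf q_{k+1}}\big(\mu(\mathcal N_{n_{k+1}})\ge\eta\big)\le\delta+2^{-k}.
$$

The uniform limit $\mathbf q$ satisfies Assumption 1 and $\mu(\mathbf q\ne\mathbf p)\le\eta/2$. The laws of $n_k$ samples under $\mathbf q$ and $\mathbf q_k$ differ by at most $2^{1-k}$ in total variation. This proves (b). ∎

## E EVALUATION OF THE CONSTANTS

### E.1 Proof of Proposition 1

The map $g\mapsto-g(-\,\cdot)$ shows that $J_{-b}=J_b$. Let $g$ be admissible for $b=e_c$, and write $p_c=p_c(y)$. Since the coordinates of $g$ sum to zero,

$$
\sum_{c'}\frac{g_{c'}^2}{p_{c'}}=\frac{g_c^2}{p_c(1-p_c)}+\sum_{c'\ne c}\frac{(g_{c'}+\pi_{c'}g_c)^2}{p_{c'}}. \tag{15}
$$

The Lipschitz constraint gives $g_c(v)\ge1-L\|v\|-\langle a_c,v\rangle$. Let $g_*$ be the positive part of the right side. If $\|a_c\|=L$, then $\int g_*^2=\infty$, and both $W_{e_c}$ and $\overline W_c$ vanish.

Otherwise, $\{g_*>0\}$ is an ellipsoid of volume $V=v_sL^{-s}(1-\|a_c\|^2/L^2)^{-(s+1)/2}$. By homogeneity,

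$$
\int g_*^2=\int_0^12(1-x)Vx^s\,dx=\frac{2V}{(s+1)(s+2)}.
$$

Substituting this into (15) and (3) gives $W_{e_c}\le\overline W_c$.

By Arzelà–Ascoli and Fatou's lemma, the infimum in (3) is attained when it is finite. So equality holds exactly when the function with $g_c=g_*$ and $g_{c'}=-\pi_{c'}g_*$ is admissible. Its coordinate $c$ always meets the Lipschitz constraint. For $c'\ne c$, the gradient of $\langle a_{c'},v\rangle-\pi_{c'}g_*(v)$ is $a_{c'}$ outside the ellipsoid. Inside, it is $a_{c'}+\pi_{c'}a_c+\pi_{c'}Lv/\|v\|$. All directions $v/\|v\|$ occur, so the constraint is equivalent to (7). ∎

### E.2 Proof of Corollary 1

The kernels of Murali et al. (2026) give weights in $[0,1]$ that vanish outside $B(y,\lambda)$. Their bound decreases in $\kappa_n(y)$, including on its branch $\kappa_n(y)\le1$. The boxcar kernel is therefore the best choice.

With this kernel and $\lambda=xr_n$, we have $\kappa_n(y)\sim f(y)v_sx^snr_n^s$ in probability. The bound (1), divided by $r_n$, then tends to

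$$
Lx+\big((s+2)f(y)v_sx^s\big)^{-1/2}.
$$

Both terms of the bound are monotone in $\lambda$, so the infimum over $\lambda$ converges to the minimum over $x$. This gives, in probability,

$$
\big(\epsilon^{\rm NW}(y)/r_n\big)^{s+2}\to\frac{s(1+2/s)^{s+1}L^s}{4v_sf(y)}.
$$

On the other hand, Theorem 2(b), Proposition 1 and $p_c(1-p_c)\le1/4$ give

$$
\epsilon_c(y)/r_n\le\Big(\frac{s(s+1)L^s}{16v_sf(y)}\Big)^{1/(s+2)}+o_{\mathbb P}(1).
$$

Dividing yields the stated ratio.

Finally, $(1+2/s)^{s+1}>e^2$ and $4e^2>29$, so the ratio is below 1 for $s\le28$. For every $s$, it is at most $\sup_{x>0}\big(x/(4e^2)\big)^{1/x}=\exp\big(1/(4e^3)\big)<1.013$. ∎
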